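# ON STEEPEST DESCENT OVER THE FULL UNIT NEIGHBORHOOD FOR M-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic steepest descent scheme of discrete convex analysis moves to a best point within $\ell_\infty$-distance one. We study its number of iterations for an M-convex function in $n$ variables whose effective domain has $\ell_\infty$-size $K$. The number is $\mathrm{O}(K^2\log n)$, however ties are broken. The factor $\log n$ is necessary for every fixed $K\ge2$. The exponent of $K$ is also best possible: for each $\delta>0$, at least $K^{2-\delta}\ln n$ iterations can occur when $K$ is sufficiently large and $\ln n\ge K^\delta$.

**Key words.** discrete convex function, M-convex function, steepest descent algorithm, iteration complexity

**AMS subject classifications.** 90C10, 90C25, 90C27

## 1. Introduction

Steepest descent algorithms for M-convex and L-convex functions were analyzed by Murota [10] in terms of the size of the effective domain. The bound for L-convex functions was improved by Kolmogorov and Shioura [7] and made exact by Murota and Shioura [11]. For M-convex functions, where a step changes two components, Shioura [14] showed that the number of steps is exactly half the $\ell_1$-distance to the set of minimizers. Longer steps in the same directions were studied by Oki and Shioura [13].

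Section 4.2 of [10] places these algorithms in a generic scheme for the integrally convex functions of Favati and Tardella [2] (see [12] for a survey). The scheme minimizes over all of $x+\{-1,0,1\}^n$ in each iteration. Tamura and Tsurumi [15] proved that its number of steps equals the $\ell_\infty$-distance to the set of minimizers for L$^\natural$-convex functions, and more generally for directed discrete midpoint convex functions. An earlier result of this type, with radius two, is in [8].

For an M-convex function the scheme searches a much larger neighborhood than the usual algorithm, although the search still takes polynomial time. The analyses of [10, 14] do not apply, since a step may move components away from their optimal values. The scheme is a ball-proximal method in the sense of [4, 5], so the optimality gap decreases geometrically, but the resulting bound depends on the function values. We know of no earlier bound independent of the values, other than the number of points in the domain.

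We ask how many iterations the scheme itself takes on M-convex functions. Let $\tau(n,K)$ be the largest number of updates, taken over all M-convex functions in $n$ variables with domain of $\ell_\infty$-size at most $K$, all initial points, and all ways of breaking ties. We prove

$$\lfloor K/2\rfloor\,\lfloor\log_2 n\rfloor\ \le\ \tau(n,K)\ \le\ (K^2+1)\ln n+K^2/2+1$$

in Theorems 3.2 and 2.3. Thus the dependence on the dimension is logarithmic, whereas the usual algorithm can need order $nK$ iterations. The L-convex case suggests that the dependence on $K$ should be linear. Theorem 4.4 shows that it is not: for each $\delta>0$,

$$\tau(n,K)\ge K^{2-\delta}\ln n\qquad\text{if $K$ is sufficiently large and }\ln n\ge K^\delta .$$

No ties occur in the examples.

We fix notation. Let $V$ be a set of $n$ elements and $\chi_S$ the characteristic vector of $S\subseteq V$. We write $x(S)=\sum_{v\in S}x(v)$, $\alpha^+=\max(\alpha,0)$, and $f[-p](x)=f(x)-\langle p,x\rangle$. The smallest integer box containing $x$ and $y$ is $[x,y]$. The $\ell_\infty$-size of a set is its diameter in the $\ell_\infty$-norm. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is *M-convex* if the following holds.

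**(M-EXC)** Whenever $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, some $v$ with $x(v)<y(v)$ satisfies
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

The sum $x(V)$ is then constant on $\operatorname{dom}f$. We use the following standard facts [9, Chapters 6, 8, 9].

**(F1)** A point $x\in\operatorname{dom}f$ minimizes an M-convex $f$ if no point $x-\chi_u+\chi_v$ has a smaller value.

**(F2)** If $y\in\operatorname{dom}f$ minimizes an M-convex $f$ over an integer box, there is $p\in\mathbf R^V$ such that $y$ minimizes $f[-p]$ over $\mathbf Z^V$ and minimizes $\langle p,\cdot\rangle$ over the box.

**(F3)** A function whose domain is the nonempty intersection of an integer box with $\{x\mid x(V)=0\}$ is M-convex if (M-EXC) holds for $\|x-y\|_1=4$. On such a domain, a convex function of a single sum $x(S)$ is M-convex.

**(F4)** M-convexity is preserved by restriction to a box that meets the domain, by addition of a finite separable convex function, by replacing a variable with a sum of new variables, and by infimal convolution of nonnegative functions.

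**(F5)** In a digraph with finite nonnegative convex arc costs, the minimum cost of an integer flow $\eta$ is an M-convex function of its boundary $\partial\eta$ (outflow minus inflow). Flows may take either sign.

## 2. Upper bound

The algorithm under study is the following. An *update* means an execution of step S3.

**Full-neighborhood steepest descent for an M-convex function $f$.**

S0: Choose $x\in\operatorname{dom}f$.
S1: Choose $y\in\mathbf Z^V$ minimizing $f(y)$ subject to $\|y-x\|_\infty\le1$.
S2: If $f(y)=f(x)$, stop.
S3: Put $x:=y$ and return to S1.

By (F1) the final point is a minimizer. In this section $f$ is M-convex with bounded domain.

For Euclidean balls, the ball-proximal method decreases the squared distance to a minimizer [4]. The next lemma shows that M-convexity gives a Euclidean estimate for $\ell_\infty$-balls as well.

**Lemma 2.1.** *Let $y$ be chosen from $x$ in step* S1, *and let $z\in\arg\min f$. Then some $z'\in\arg\min f$ satisfies*
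$$\|y-z'\|_2^2+|\operatorname{supp}(y-z')|\le\|x-z\|_2^2 .$$

*Proof.* Take $p$ as in (F2), and partition $V$ into $V^+,V^0,V^-$ by the sign of $p$. Then $x-y=1$ on $V^+$ and $x-y=-1$ on $V^-$. Among the minimizers of $f$ in $[y,z]$ that agree with $z$ outside $V^0$, let $z'$ be nearest to $y$ in the $\ell_1$-norm. Put $d=y-z'$, let $f'$ be the restriction of $f$ to $[y,z']$, and define
$$I=\{u\in V^0\mid d(u)<0\},\qquad I'=\{v\mid z'-\chi_u+\chi_v\in\arg\min f'\text{ for some }u\in I\setminus\{v\}\}.$$
Every $v\in I'$ has $d(v)>0$, and it lies outside $V^0$ by the choice of $z'$.

Consider a point $z'-\chi_u+\chi_v$ with $u\in I\cup I'$ and $v\notin I\cup I'$. It lies outside $[y,z']$ if $u\in I'$, and it does not minimize $f'$ if $u\in I$. By (F1), therefore, $z'$ minimizes $f'[-p']$ for $p'=-\varepsilon\chi_{I\cup I'}$ and small $\varepsilon>0$. For small $\varepsilon$ we also have $\{v\mid p(v)>p'(v)\}=V^+\cup I$.

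Lemma 2.2 below, applied to $f'$, gives $d(V^+\cup I)\ge0$. Since $d(V)=0$, the sum of $d$ over the complement is nonpositive. Subtracting, we get
$$d(V^+)-d(V^-)\ge\sum_{v\in V^0}|d(v)|. \tag{2.1}$$

Now consider $(x(v)-z(v))^2-d(v)^2$. It equals $1\pm2d(v)$ on $V^\pm$. On $V^0$ it is nonnegative if $d(v)=0$. Otherwise it is at least $1-2|d(v)|$, because $|x(v)-z(v)|\ge|d(v)|-1\ge0$. Summing over $v$ and using (2.1) proves the claim. □

The following lemma is a form of the well-known gross substitutes property (cf. [3, 9]). A proof is included for completeness.

**Lemma 2.2.** *If $y\in\arg\min f[-p]$, $z\in\arg\min f[-p']$, and $S=\{v\mid p(v)>p'(v)\}$, then $y(S)\ge z(S)$.*

*Proof.* We may assume $\emptyset\ne S\ne V$. Up to an irrelevant constant vector, $p-p'=\sum_{i=1}^j\lambda_i\chi_{S_i}$, where $\lambda_i>0$ and the $S_i$ are the nontrivial upper level sets of $p-p'$. Number them so that $S_j=S$. Put $p_i=p'+\sum_{h\le i}\lambda_h\chi_{S_h}$ and $z_0=z$. For $0<i<j$ let $z_i$ be a minimizer of $f[-p_i]$ nearest to $z_{i-1}$ in the $\ell_1$-norm.

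We claim that $z_i-z_{i-1}$ is nonnegative on $S_i$ and nonpositive elsewhere. Otherwise (M-EXC), applied at a violating component, gives $u,v$ with $z_i(u)<z_{i-1}(u)$, $z_i(v)>z_{i-1}(v)$, $\chi_{S_i}(u)\ge\chi_{S_i}(v)$, and
$$f(z_{i-1})+f(z_i)\ge f(z_{i-1}-\chi_u+\chi_v)+f(z_i+\chi_u-\chi_v).$$
By the optimality of $z_{i-1}$, passing from $z_i$ to $z_i+\chi_u-\chi_v$ does not increase $f[-p_{i-1}]$. Hence it does not increase $f[-p_i]$, contrary to the choice of $z_i$.

Since $S$ and $S_i$ are nested, the claim gives $z_i(S)\ge z_{i-1}(S)$. Finally, adding the optimality inequalities for $y$ and $z_{j-1}$ gives $y(S)\ge z_{j-1}(S)$. □

Put $\Phi(x)=\min\{\|x-z\|_2^2\mid z\in\arg\min f\}$, and let $x^\circ$ be the initial point.

**Theorem 2.3.** *Let $f$ be M-convex with domain of $\ell_\infty$-size at most $K$, where $K\ge1$. With arbitrary tie-breaking, the number of updates is at most*
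$$\min\{\,\Phi(x^\circ)/2,\ \ (K^2+1)\ln n+K^2/2+1\,\}.$$

*Proof.* Distinct points of $\operatorname{dom}f$ differ in at least two components. Hence an update decreases $\Phi$ by at least two: this follows from Lemma 2.1 if $y$ is not a minimizer, and from $\Phi(x)\ge2$ if it is. This proves the first bound.

Since $|\operatorname{supp}(y-z')|\ge\|y-z'\|_2^2/K^2$, the lemma also gives $\Phi(x)\ge(1+K^{-2})\Phi(y)$. Initially $\Phi\le nK^2$, so $\Phi\le K^2$ after $\lceil(K^2+1)\ln n\rceil$ updates. At most $K^2/2$ updates remain. □

## 3. Forcing a trajectory

For the lower bounds we prescribe the steps and then construct the function. Let $s_1,\dots,s_T\in\{-1,1\}^U$ have component sum zero, where $U$ is a nonempty finite set, and put $x_t=\sum_{i>t}s_i$ for $0\le t\le T$. We call $\max_t\|x_t\|_\infty$ the *radius* of the sequence.

The sequence is *forcible* if, for every positive integer $N$, there is a nonnegative integer-valued M-convex function $F$ with domain $\{X\in\mathbf Z^U\mid X(U)=0\}$ such that $F(\mathbf 0)=0$ and
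$$\langle s_t,X-Nx_t\rangle>0\ \Longrightarrow\ F(X)>F(Nx_t)\qquad(1\le t\le T). \tag{3.1}$$
For $N=1$ this makes $x_t$ the only possible successor of $x_{t-1}$. The parameter $N$ allows the sequence to be repeated.

**Lemma 3.1.** *If there is a forcible sequence on $U$ of length $T$ and radius at most $K_0$, then $\tau(|U|^r,6K_0)\ge rT$ for all $r\ge1$.*

*Proof.* Fix $u_1,\dots,u_r\in U$. Consider the following trajectory on $V=U^r$, which has $r$ stages of $T$ steps and ends at $\mathbf 0$. In step $t$ of stage $j$, the component $(v_1,\dots,v_r)$ decreases by $s_t(v_j)$ if $(v_1,\dots,v_{j-1})=(u_1,\dots,u_{j-1})$, and is unchanged otherwise.

By induction on $r$ we construct a nonnegative M-convex function, with domain $\{x\mid x(V)=0\}$, for which each of these steps is the unique choice in S1. The case $r=0$ is trivial. Put $G_u=\{u\}\times U^{r-1}$, and let $f'$ be the function for $u_2,\dots,u_r$, with its variables indexed by $G_{u_1}$. Take $F$ for $N=|U|^{r-1}$, fix $v_0\in G_{u_1}$, and write $X(u)=x(G_u)$. For large $M$ define
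$$f(x)=M^2F(X)+M\|X\|_1+\sum_{v\notin G_{u_1}}|x(v)|+f'\bigl(x|_{G_{u_1}}-X(u_1)\chi_{v_0}\bigr).$$
By (F4), the first three terms form an M-convex function of $X(u_1)$ and the variables outside $G_{u_1}$. Assign its variable $X(u_1)$ to the index $v_0$. Then $f$ is the convolution of this function with $f'$, where absent variables are fixed at zero. Hence $f$ is M-convex.

In step $t$ of the first stage the prescribed point has $X=Nx_t$, and every other point of the neighborhood has $\langle s_t,X-Nx_t\rangle>0$. For large $M$, (3.1) forces this step. In later stages the first two terms force $X=\mathbf 0$, the third keeps $x$ zero outside $G_{u_1}$, and the fourth forces the step by induction.

The vector $x_0$ has a nonnegative and a nonpositive component. We can therefore choose the $u_i$ successively so that $|\sum_{i\le j}x_0(u_i)|\le K_0$ for all $j$. Every component then stays within $3K_0$ of its initial value. It remains to restrict $f$ to the smallest box containing the trajectory. □

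Note that $\tau$ is nondecreasing in $n$, since variables fixed at zero can be added.

**Theorem 3.2.** $\tau(n,K)\ge\lfloor K/2\rfloor\lfloor\log_2n\rfloor$.

*Proof.* We may assume $n,K\ge2$. Take $U=\{1,2\}$, $T=\lfloor K/2\rfloor$, $s_t=(1,-1)$, and $F(X)=|X(1)|$. In the preceding proof let $u_1,u_2,\dots$ be $1,2,1,2,\dots$. The displacement of any given component then stays in $[-T,T]$ or stays in $[-2T,0]$. □

The next lemma obtains forcible sequences from network flows $\eta_t$ and correction terms $y_t$. The corrections lie near well-separated corners of a box. Cutting off separated corners is a device familiar from sparse paving and split matroids [6].

Let $(W,E)$ be a weakly connected digraph and let $\sigma_1,\dots,\sigma_T\in\{-1,1\}^W$. Assume that, for each $t$, no arc goes from a node with $\sigma_t=-1$ to a node with $\sigma_t=1$. Let $E_t$ be the set of arcs going from $\sigma_t=1$ to $\sigma_t=-1$. Let $\nu\in\mathbf Z^W$ be nonnegative and nonzero, with $\langle\nu,\sigma_t\rangle=0$ for all $t$. Products of vectors are taken componentwise.

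**Lemma 3.3.** *Let $\eta_t\in\mathbf Z^E$ and $y_t\in\mathbf Z^W$ for $1\le t\le T$. Put $\pi_t=\langle\sigma_t,y_t\rangle$ and $\beta(Q)=\max_t|y_t(Q)|$ for $Q\in W$. Suppose that*

(a) $\partial\eta_t+y_t=\nu\sum_{i>t}\sigma_i$;

(b) $\eta_{t'}(e)\le\eta_t(e)$ *for $t<t'$ and $e\in E_t$;*

(c) $\pi_1\ge\dots\ge\pi_T$;

(d) $2\beta(\{Q\mid\sigma_t(Q)=\sigma_{t'}(Q)\})\le\pi_t+\pi_{t'}-4$ *whenever $\sigma_t\ne\sigma_{t'}$.*

*Then the sequence obtained from $(\sigma_t)$ by repeating each component $Q$ exactly $\nu(Q)$ times is forcible.*

*Proof.* The hypotheses survive multiplication of $\nu,\eta_t,y_t$ by $N$, so we give the construction for $N=1$. Let
$$D=\{y\in\mathbf Z^W\mid y(W)=0,\ -\beta\le y\le\beta\}.$$
This set contains every $y_t$. By (d),
$$\langle\sigma_t+\sigma_{t'},y\rangle\le\pi_t+\pi_{t'}-4\qquad(y\in D,\ \sigma_t\ne\sigma_{t'}). \tag{3.2}$$

For any positive weights $M_t$, the function $\sum_tM_t(\langle\sigma_t,y\rangle-\pi_t)^+$ is M-convex on $D$. To see this, take $y,y'\in D$ with $\|y-y'\|_1=4$. By (3.2), all terms that are nonzero somewhere on $D\cap[y,y']$ have the same vector $\sigma_t$. On that set the function is a convex function of a single sum, and (F3) applies.

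Define
$$P_t(\eta,y)=2\sum_{e\in E_t}(\eta(e)-\eta_t(e))^++(\langle\sigma_t,y\rangle-\pi_t)^+,$$
$$F(X)=\min\Bigl\{\sum_tM_tP_t(\eta,y)\Bigm|\eta\in\mathbf Z^E,\ y\in D,\ \partial\eta+y=X\Bigr\},$$
with positive integers $M_t$. By (F4) and (F5), $F$ is M-convex. By connectivity it is finite whenever $X(W)=0$.

Write $X_t=\partial\eta_t+y_t$. Since $\langle\sigma_t,\partial\eta\rangle=2\eta(E_t)$, we have $F(X)\ge M_t\langle\sigma_t,X-X_t\rangle$. On the other hand, (b), (c), and (3.2) give $P_i(\eta_t,y_t)=0$ for $i\le t$. Choose $M_T,M_{T-1},\dots,M_1$ in this order so that
$$F(X_t)\le\sum_{i>t}M_iP_i(\eta_t,y_t)<M_t .$$
Then $\langle\sigma_t,X-X_t\rangle>0$ implies $F(X)>F(X_t)$, and $F(\mathbf 0)=F(X_T)=0$. Finally, replace each variable $X(Q)$ by a sum of $\nu(Q)$ variables, fixing it at zero if $\nu(Q)=0$. □

## 4. A nearly quadratic lower bound

We now construct a forcible sequence whose length is nearly the square of its radius. The nodes in Lemma 3.3 will be the cells of a hyperplane arrangement, and the flows will be fluxes of vector fields.

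The normals of the hyperplanes oscillate on several time scales. Fast oscillation makes the signs cancel, and slow drift maintains condition (b). That condition resembles the half-space condition satisfied by self-contracted curves [1], and the idea of lengthening a path by oscillations on successive scales is borrowed from that subject.

Fix an integer $L\ge1$ and let $q$ be a sufficiently large integer. Constants may depend on $L$. A quantity is *negligible* if it is $\mathrm O(q^{-c})$ for every $c$. Put
$$B=\lceil\ln^2q\rceil,\quad b=8Bq,\quad m=2(q^2+b),\quad T=m^L,\quad k=Lq^2+1,\quad K_0=Lm(4b)^{L-1}.$$

Divide the coordinates of $\mathbf R^k$ into *levels* $0,\dots,L-1$, with $q^2$ coordinates each, and level $L$, with one coordinate. For a level $\ell<L$ with unit vectors $\mathbf e_1,\dots,\mathbf e_{q^2}$, consider the list of $m$ vectors
$$\mathbf e_1,\dots,\mathbf e_{q^2},\ \underbrace{\mathbf 0,\dots,\mathbf 0}_{b},\ -\mathbf e_1,\dots,-\mathbf e_{q^2},\ \underbrace{\mathbf 0,\dots,\mathbf 0}_{b}, \tag{4.1}$$
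indexed by $0,\dots,m-1$. For a time $t\in\{1,\dots,T\}$ write $t-1=\sum_{\ell<L}t_\ell m^\ell$ in base $m$. Let $g_\ell(t)$ be the term of (4.1) with index $t_\ell$, and let $g_L(t)$ be the unit vector of level $L$.

*Flipping* the digit $t_\ell$ means adding $m/2$ to it modulo $m$; this negates $g_\ell(t)$. An *$\ell$-block* is a set of $m^\ell$ consecutive times that share the digits $t_\ell,\dots,t_{L-1}$. Define
$$c_\ell(t)=q^{-|\{h<\ell\,\mid\, g_h(t)\ne\mathbf 0\}|},\qquad a_t=\sum_{\ell=0}^Lc_\ell(t)g_\ell(t),$$
$$\sigma_t(Z)=\operatorname{sign}\langle a_t,Z\rangle,\qquad H_t=\{Z\in\mathbf R^k\mid\langle a_t,Z\rangle=0\}.$$
The nonzero entries of $a_t$ have absolute values $1,q^{-1},q^{-2},\dots$, and the last entry is positive. In particular $1\le\|a_t\|_2\le\|a_t\|_1\le2$.

Suppressing $t$ and $Z$ from the notation, put $\zeta_\ell=\langle g_\ell,Z\rangle$ and $R_\ell=\sum_{h<\ell}(c_h/c_\ell)\zeta_h$. Then $R_0=0$ and
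$$R_{\ell+1}=q(R_\ell+\zeta_\ell)\ \text{ if }g_\ell\ne\mathbf 0,\qquad R_{\ell+1}=R_\ell\ \text{ if }g_\ell=\mathbf 0. \tag{4.2}$$
The number $R_\ell$ depends on $t$ only through the digits below $\ell$, and flipping all of these negates it.

Let $\mu$ be the probability measure on $\mathbf R^k$ whose coordinates are independent with the logistic distribution function $\Lambda(z)=1/(1+e^{-z})$. Denote its density by $\gamma$. Call $Z$ *typical* if $\|Z\|_\infty\le B$ and no interval of length $8B/q$ contains more than $b$ coordinates of $Z$ from one level.

**Lemma 4.1.**

(i) *The atypical points have negligible measure, both for $\mu$ and for the surface measure $\gamma\,dS$ on each $H_t$.*

(ii) *For typical $Z$, each $\ell$-block contains at most $(4b)^\ell$ times with $|R_\ell|\le4B$.*

(iii) *For typical $Z$, we have $|\sum_{i>t}\sigma_i(Z)|\le K_0$ for $0\le t\le T$.*

(iv) *There is a constant $C$ such that $\mu(\sigma_t\ne\sigma_{t'})\ge q^{-C}$ whenever $H_t\ne H_{t'}$.*

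*Proof.* (i) We have $\mu(\|Z\|_\infty>B)\le2ke^{-B}$. Every interval of length $8B/q$ that meets $[-B,B]$ lies in one of $\mathrm O(q)$ fixed intervals of length $16B/q$. Since $\Lambda'\le1/4$, each of the latter contains on average at most $b/2$ coordinates of a given level. By Chernoff's bound it contains $b$ or more with probability at most $e^{-b/6}$.

On $H_t$, eliminate the coordinate whose coefficient in $a_t$ is $\pm1$. Then $\gamma\,dS$ is dominated by the distribution of the other coordinates. The eliminated coordinate does not exceed the largest of them in absolute value, and it adds at most one to each count. The same estimates therefore apply.

(ii) By (4.2), $|R_{\ell+1}|\le4B$ implies $|R_\ell|\le4B$. Given the lower digits, at most $4b$ values of $t_\ell$ yield $|R_{\ell+1}|\le4B$. These are the $2b$ zero terms of (4.1) and at most $b$ terms of each sign. The claim follows by induction.

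(iii) We have $|\langle a_t,Z\rangle/c_\ell-R_\ell|\le2B$. Hence $\sigma_t=\operatorname{sign}R_\ell$ when $|R_\ell|>4B$. Within an $\ell$-block these signs cancel under flipping of the lower digits. By (ii), the sum over the block has absolute value at most $(4b)^\ell$. The set of times exceeding $t$ is a disjoint union of blocks, with at most $m$ of them for each $\ell<L$.

(iv) The entries of $a_t$ and $a_{t'}$ are multiples of $q^{-L}$, so some $2\times2$ minor has absolute value at least $q^{-2L}$. Cramer's rule gives $Z$ with $\|Z\|_\infty\le1$ and $\langle a_t,Z\rangle=-\langle a_{t'},Z\rangle\ge q^{-2L}/2$. The two forms involve at most $2L+1$ coordinates. Their signs persist when each of these coordinates changes by at most $q^{-2L}/5$. □

**Lemma 4.2.** *There are bounded Lipschitz vector fields $J_1,\dots,J_T$ on $\mathbf R^k$ and a constant $C$ such that*

(i) $-\operatorname{div}(\gamma J_t)=\gamma\sigma_t$ *almost everywhere;*

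(ii) $|\langle a_t,J_i(Z)\rangle|\le4$ *for all $t,i,Z$;*

(iii) $\sum_{t<i\le t'}\langle a_t,J_i(Z)\rangle\ge q^{-C}$ *for all $t<t'$ and all typical $Z$.*

*Proof.* We start in one dimension. The function
$$\omega(z,r)=2\min\Bigl\{\frac{\Lambda(r)}{\Lambda(z)},\ \frac{\Lambda(-r)}{\Lambda(-z)}\Bigr\}$$
is Lipschitz, and it satisfies $\omega(-z,-r)=\omega(z,r)$ and
$$e^{-|r|}\le\omega(z,r)\le\min\{2,\ 4e^{|z|-|r|}\}. \tag{4.3}$$
From $\Lambda'(z)=\Lambda(z)\Lambda(-z)$ we obtain, for $z\ne r$ and a logistic variable $\zeta$,
$$-\frac{\partial}{\partial z}\bigl(\omega(z,r)\Lambda'(z)\bigr)=\bigl(\operatorname{sign}(z-r)-\mathrm E\operatorname{sign}(\zeta-r)\bigr)\Lambda'(z). \tag{4.4}$$

Fix an ordering of the levels. For each $t$, the $\zeta_\ell$ with $g_\ell\ne\mathbf 0$ are independent logistic variables. For such $\ell$ define the weight
$$\mathrm E\ \omega\Bigl(\zeta_\ell,\ -\sum_{h\ne\ell}(c_h/c_\ell)\zeta_h\Bigr),$$
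where the expectation is over the levels that come after $\ell$ in the ordering. Form the sum of the vectors $g_\ell(t)$ with these weights. By (4.4), the contribution of level $\ell$ to the left-hand side of (i) is $\gamma$ times the change in the conditional expectation of $\sigma_t$ when $\zeta_\ell$ is revealed. These changes add up to $\sigma_t$, since $\mathrm E\sigma_t=0$. Thus the field satisfies (i). It satisfies (ii) because the weights lie in $[0,2]$.

We use two orderings. Let $J'_t=\sum_\ell w_\ell(t)g_\ell(t)$ come from the ordering $0,1,\dots,L$, with $w_\ell(t)=0$ if $g_\ell(t)=\mathbf 0$. Let $J''_t$ come from the reverse ordering. In $J''_t$ the weight of level $L$ is at least $q^{-L^2-1}$. This follows from (4.3) by restricting the expectation to the event that $|\zeta_h|\le q^{-L}/L$ for all $h<L$.

Let $Z$ be typical. For $g_\ell\ne\mathbf 0$ we have
$$w_\ell=\mathrm E\,\omega(\zeta_\ell,-R_\ell-Y),$$
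where $Y$ is a linear combination of independent logistic variables. Its coefficients depend only on the digits above $\ell$, and they sum to at most $1/2$. Hence $Y$ is symmetric, and $\mathrm Ee^{|Y|}\le\mathrm Ee^{|\zeta|/2}\le4$ by convexity. This has three consequences.

1. The sum of $w_\ell$ over an $\ell$-block is at most $3(4b)^\ell$. Indeed, (4.3) gives $w_\ell\le16e^{-3B}$ when $|R_\ell|>4B$, and Lemma 4.1(ii) counts the other times.
2. The sum of $w_\ell g_\ell$ over an $(\ell+1)$-block is zero. Indeed, flipping the digits $0,\dots,\ell$ preserves $w_\ell$ and negates $g_\ell$.
3. If $g_\ell\ne\mathbf 0$ and $g_h=\mathbf 0$ for all $h<\ell$, then $w_\ell\ge\mathrm Ee^{-|Y|}\ge1/4$.

Put $J_t=(1-\theta)J'_t+\theta J''_t$ with $\theta=q^{-L}/(16T)$, and fix $t<t'$. Suppose first that $\langle g_\ell(t),g_\ell(i)\rangle\ge0$ for all $\ell$ and all $i\in(t,t']$. Then every contribution to the sum in (iii) is nonnegative, and level $L$ of $J''_{t'}$ contributes at least $\theta q^{-L}q^{-L^2-1}$.

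Otherwise let $\ell<L$ be the highest level at which one of these inner products is negative. We have
$$\sum_{t<i\le t'}\langle a_t,J'_i\rangle=\sum_hc_h(t)S_h,\qquad S_h=\sum_{t<i\le t'}\langle g_h(t),g_h(i)\rangle w_h(i).$$

For $h\le\ell$, complete $(h+1)$-blocks contribute nothing to $S_h$, by property 2. There are at most two incomplete ones, and in each of them the negative terms lie in a single $h$-block. So $S_h\ge-6(4b)^h$ by property 1. Since $c_h(t)\le q^{\ell-h}c_\ell(t)$ and $4b\ge2q$,
$$\sum_{h\le\ell}c_h(t)S_h\ge-12\,c_\ell(t)(4b)^\ell. \tag{4.5}$$

For $h>\ell$ all terms of $S_h$ are nonnegative. Take the least $h>\ell$ with $g_h(t)\ne\mathbf 0$, so that $c_h(t)=c_\ell(t)/q$. By (4.1), a full run of $b$ zero terms at level $\ell$ follows $t$ within the $(\ell+1)$-block of $t$, and it precedes the next occurrence of $-g_\ell(t)$. The run therefore lies in $(t,t']$. It contains $b(2b)^\ell$ times $i$ at which $g_0(i)=\dots=g_{h-1}(i)=\mathbf 0$ and $g_h(i)=g_h(t)$. Property 3 gives
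$$c_h(t)S_h\ge\frac{c_\ell(t)\,b\,(2b)^\ell}{4q}=2B\,c_\ell(t)(2b)^\ell. \tag{4.6}$$

For large $q$ we have $2B\ge12\cdot2^L+1$. By (4.5) and (4.6), the sum for $J'$ is then at least $q^{-L}$. The sum for $J$ is at least $q^{-L}/2-4T\theta=q^{-L}/4$. Thus (iii) holds in both cases. □

It remains to discard the atypical points and round the flows. The terms $y_t$ of Lemma 3.3 absorb the resulting errors.

**Lemma 4.3.** *There is a forcible sequence of length $T$ and radius at most $K_0$ on a set $U$ with $\ln|U|=\mathrm O(q^2\ln q)$.*

*Proof.* Let $W$ be the set of open cells of the arrangement of $H_1,\dots,H_T$, so that $|W|\le(T+1)^k$. Regard $\mu$ and $\sigma_t$ as vectors on $W$. Join two cells sharing a facet by an arc directed from the positive to the negative side of its hyperplane. This is unambiguous, because the last entry of every $a_t$ is positive. The digraph has the properties assumed before Lemma 3.3, and $E_t$ corresponds to the facets lying in $H_t$.

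For $e\in E_t$ put
$$\phi_i(e)=\frac1{\|a_t\|_2}\int_e\langle a_t,J_i\rangle\,\gamma\,dS .$$
The divergence theorem applies to each cell, since $\gamma$ decays exponentially. With Lemma 4.2(i) it gives $\partial\phi_i=\mu\sigma_i$.

Choose $\rho=q^{-C}<1$ valid for both Lemma 4.1(iv) and Lemma 4.2(iii). Put
$$\lambda=\frac\rho8,\qquad\lambda_t=\lambda\Bigl(1-\frac{\rho t}{4T}\Bigr),\qquad\xi_t=\sum_{i>t}\phi_i-\lambda_t\phi_t .$$
For $t<t'$ and $e\in E_t$, the integrand for $\xi_t(e)-\xi_{t'}(e)$ is
$$\sum_{t<i\le t'}\langle a_t,J_i\rangle-\lambda_t\langle a_t,J_t\rangle+\lambda_{t'}\langle a_t,J_{t'}\rangle .$$
It is at least $\rho-8\lambda=0$ at typical points, and at least $-4T-1$ elsewhere. By Lemma 4.1(i),
$$\sum_{t<t'}\ \sum_{e\in E_t}(\xi_{t'}(e)-\xi_t(e))^+\quad\text{is negligible.} \tag{4.7}$$

Let $N_0=2^q|W|^2$. Put $\nu(Q)=\lfloor N_0\mu(Q)\rfloor$ if the cell $Q$ contains a typical point, and $\nu(Q)=0$ otherwise. Then $\|\nu/N_0-\mu\|_1$ is negligible. The symmetry $Z\mapsto-Z$ gives $\langle\nu,\sigma_t\rangle=0$. Define
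$$\eta_t(e)=\bigl\lfloor N_0\min\{\xi_i(e)\mid i=t,\text{ or }i<t\text{ and }e\in E_i\}\bigr\rfloor .$$
Condition (b) of Lemma 3.3 holds by construction. By (4.7) and $|E|\le|W|^2$, the norm $\|\eta_t/N_0-\xi_t\|_1$ is negligible.

Define $y_t$ by condition (a). Since $\partial\xi_t=\mu\sum_{i>t}\sigma_i-\lambda_t\mu\sigma_t$, the quantity
$$\varepsilon=\sum_t\|y_t/N_0-\lambda_t\mu\sigma_t\|_1$$
is negligible. We have $|\pi_t/N_0-\lambda_t|\le\varepsilon$, which gives (c) for large $q$. We also have $\beta(S)\le N_0(\lambda\mu(S)+\varepsilon)$ for $S\subseteq W$. If $\sigma_t\ne\sigma_{t'}$, Lemma 4.1(iv) therefore yields
$$\pi_t+\pi_{t'}-2\beta(\{\sigma_t=\sigma_{t'}\})\ge N_0\bigl(\tfrac32\lambda\rho-4\varepsilon\bigr)\ge4,$$
which is (d).

Lemma 3.3 gives a forcible sequence with $2\le|U|\le N_0$. Its radius is at most $K_0$ by Lemma 4.1(iii). □

**Theorem 4.4.** *For every $\delta>0$ there is $K_\delta$ such that*
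$$\tau(n,K)\ge K^{2-\delta}\ln n\qquad\text{whenever }K\ge K_\delta\text{ and }\ln n\ge K^\delta .$$
*The bound is attained by functions for which every update is uniquely determined.*

*Proof.* Fix $L$ with $4/(L+1)<\delta$, and take the largest $q$ with $6K_0\le K$. Since $K_0=q^{L+1+o(1)}$, we have $q=K^{1/(L+1)-o(1)}$. The sequence of Lemma 4.3 thus has
$$T\ge K^{2L/(L+1)-o(1)},\qquad\ln|U|\le K^{2/(L+1)+o(1)}\le\ln n .$$
Apply Lemma 3.1 with $r=\lfloor\ln n/\ln|U|\rfloor\ge\ln n/(2\ln|U|)$. This gives $rT\ge K^{2-4/(L+1)-o(1)}\ln n$ forced updates. □

## 5. Discussion

**5.1. M$^\natural$-convex functions.** A function on $\mathbf Z^V$ is M$^\natural$-convex if it becomes M-convex when a variable $x(0)=-x(V)$ is adjoined. Step S1 does not constrain this variable. In the proof of Lemma 2.1 we therefore have $p(0)=0$, and the term $|d(0)|$ can be dropped from (2.1). The lemma remains true with norms and supports taken over $V$.

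An update now decreases $\Phi$ by at least one, so the number of updates is at most $(K^2+1)\ln n+K^2+1$. The lower bounds carry over, since M-convex functions are M$^\natural$-convex.

**5.2. Running time and function values.** Step S1 minimizes an M-convex function whose domain has $\ell_1$-size at most $2n$. By [10, Theorem 2.4] this takes $\mathrm O(n^3)$ evaluations. Theorem 2.3 thus makes the whole scheme polynomial in $n$ and $K$ on M-convex functions. We do not claim that it is faster than the specialized algorithms.

The function values in Theorem 4.4 are necessarily large. Integral convexity implies that each update multiplies $f(x)-\min f$ by at most $1-1/K$ (cf. [5]). An integer-valued function with initial gap $\Delta\ge1$ therefore needs at most $1+K\ln\Delta$ updates.

**5.3. Small dimensions.** Our bounds give $\tau(n,K)=\Theta(\log n)$ for each fixed $K\ge2$. They also exclude every upper bound of the form $\mathrm O(K^{2-\delta}(\log n)^c)$ with constants $\delta,c>0$. They leave open whether the factor $K^\delta$ in Theorem 4.4 can be removed, and they do not determine the growth in $K$ when $n$ is fixed or polynomial in $K$.
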